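# An Approximation Threshold for Message-Minimizing Load Redistribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Haglin and Ford asked whether the number of messages needed to balance a parallel workload has a polynomial-time approximation scheme (PTAS). The general problem is now known to be APX-hard. We show that this hardness is controlled by an extremal function of additive combinatorics. Consider $N$ overloaded and underloaded processors, of which $n$ are overloaded. Let $U$ be the largest free capacity of a processor, and $\Delta$ the total capacity that remains after balancing. For every $\varepsilon>0$ we give a deterministic polynomial-time algorithm that uses at most

$$(1+\varepsilon)\,\mathrm{OPT}+O_\varepsilon\big(\min\{M(U),\,UN/\Delta\}\big)$$

messages, where $M(U)$ is the largest size of a tricolored sum-free set built from $\{1,\dots,U\}$.

This gives a PTAS whenever $U=O(n)$ or $UN/\Delta=o(n)$. For every $c>0$, a fixed approximation ratio remains $\mathcal{NP}$-hard when both quantities are at most $n^{1+c}$. The term $M(U)$ cannot be divided by $2^{(\log U)^c}$ for any $c>0$, unless $\mathcal{NP}$ has circuits of quasi-polynomial size.

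**Key Words:** Load Balancing, Approximation Schemes, Fixed Charge Transportation, Sum-Free Sets

**Category:** F.2.2, G.1.6, G.2.1

## 1 Introduction

A parallel computation advances at the pace of its busiest processor. In the *message minimizing load redistribution problem* (MMLRP), a target load $\mu$ is fixed, usually the average load rounded up. Processors above the target are *sources*, and must ship their excess. Processors below it are *destinations*, and may be filled up to $\mu$. The goal is to use as few messages as possible.

Haglin and Ford [12] met this problem in weather forecasting and asked whether it has a PTAS. For unrestricted inputs it does not, unless $\mathcal P=\mathcal{NP}$ [4], and the best known ratio is essentially $6/5$ [5, 18]. These results do not tell us which workloads are hard. Haglin and Ford's experiments suggest a parameter to look at: they varied the number of work units, because it governs how often a few loads cancel exactly.

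We show that the size of the loads and the amount of spare capacity give a threshold for approximability. The main result, Theorem 12, is the bound in the abstract. It holds for every instance. Theorem 6 gives the matching hardness. For $P$ processors, a constant fraction of them overloaded, the consequences are as follows.

- With the usual target, there is a PTAS for $O(P^2)$ work units. There is none for $P^{2+c}$ work units unless $\mathcal P=\mathcal{NP}$.
- If the target is at least $1+\tau$ times the average and $\tau P\to\infty$, there is a PTAS for loads of any size. There is none for $\tau=P^{-1-c}$ unless $\mathcal P=\mathcal{NP}$.

Our plans meet the target exactly and are compared with the optimum for that same target.

A plan saves one message for each set of processors that balances internally. Among many such sets, some can trade members without changing their total loads, since otherwise they would form a large sum-free set. We use this to break almost all the sets of an optimal plan into interchangeable pieces of one or two processors. The pieces can then be chosen by graph matching and reassembled by hypergraph matching.

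[Section 2] sets up the notation and reviews earlier work. [Section 3] proves the hardness theorem and the results behind the algorithm, and [Section 4] assembles the algorithm. [Section 5] gives two applications, and [Section 6] lists what remains open.

## 2 Definitions

An instance has $n\ge1$ sources with supplies $s_1,\dots,s_n$ and $m$ destinations with capacities $d_1\ge\dots\ge d_m$. All are positive integers written in binary. Sources and destinations are called *sites*. We put

$$N=n+m,\qquad U=d_1,\qquad \Delta=\sum_j d_j-\sum_i s_i,$$

and require the *slack* $\Delta$ to be non-negative. Note that $UN/\Delta\ge1$. We read this ratio as $\infty$ when $\Delta=0$.

A *plan* is a non-negative integer matrix with row sums $s_i$ and column sums at most $d_j$. Its non-zero entries are *messages*, and $\mathrm{OPT}$ is the least possible number of them. Clearly $n\le\mathrm{OPT}$.

The *load* $w(v)$ of a site is $-s_i$ for source $i$ and $d_j$ for destination $j$. We write $w(G)$ for the total load of a set $G$. A *group* is a non-empty set with $w(G)\ge0$, and $w(G)$ is its *surplus*.

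### 2.1 The Transportation Problem

The MMLRP is the pure fixed charge transportation problem with unit costs. Hultberg and Cardoso [14] showed that it is equivalent to a partition problem. For $\Delta=0$ it is the minimum common integer partition problem for two multisets. Chen, Liu, Liu and Jiang [4] proved this APX-hard and gave a $5/4$-approximation. Lin and Tong [18] reached $6/5$, and Chen, Li and Liang [5] obtained $6/5+\varepsilon$ in the transportation setting.

The case $\Delta=0$ is also minimum Rényi entropy coupling of order zero. Wang [22] gives approximation schemes for every finite positive rational order and a hardness gap at order zero.

Our hardness proof uses known ideas. The integer case of Lemma 4 was obtained by Chen and Hall [6], and its dummy copies go back to Garey and Johnson [9]. Wang [22] also isolates copies of a numerical instance with Behrend-type labels.

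The algorithm is the main new contribution. Its nearest relative in spirit is the theorem of Haxell and Rödl [13] on integer and fractional packings in dense graphs. Its rounding uses the Rödl nibble [21] in the fractional form due to Kahn [15], and merges matchings in the manner of Chekuri, Vondrák and Zenklusen [3]. Kahn and Kayll [16] earlier combined the nibble with the matching polytope. We prove the rounding theorem that we need in full.

### 2.2 Sum-Free Systems

Let $A$ be a finite non-empty subset of an abelian group. A *sum-free system* in $A$ is a sequence $(a_1,b_1),\dots,(a_t,b_t)$ of elements of $A\times A$ such that

$$a_i+b_j=a_l+b_l\quad\text{only if}\quad i=j=l .$$

Equivalently, the triples $(a_i,b_i,-a_i-b_i)$ form a *tricolored sum-free set* [2]. Let $M(A)$ be the largest possible $t$, and let $M(U)=M(\{1,\dots,U\})$.

### 2.3 Mathematical Programming Formulation

We work with a more general *packing problem*. There are $N$ sites with loads in an abelian group, and $A$ is the set of loads that occur. We are given an integer $k$, a budget $B\ge0$, and a function $\sigma$ from the group to $\mathbb Q_{\ge0}\cup\{\infty\}$. Sums and $\sigma$ are computable in polynomial time.

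The *charge* of a set $G$ is $\sigma(G)=\sigma(w(G))$. A *block* is a non-empty set of at most $k$ sites with finite charge. A *packing* is a collection of disjoint blocks of total charge at most $B$. Let $\nu$ be the largest size of a packing.

An *atom* is a set of one or two sites, and a *layout* is a collection of disjoint atoms. Let $\mathcal L$ be the convex hull of the indicator vectors of layouts. An *assembly* $e$ is a partition of a block into atoms, and $\sigma(e)$ is the charge of that block.

For a non-negative weighting $y$ of sets of atoms, we write:

- $\|y\|$ for the total weight;
- $y(a)$ for the weight of the sets containing the atom $a$;
- $y(a,b)$ for the weight of the sets containing two distinct atoms $a,b$, called their *codegree*;
- $y(u|v)$ for the weight of the sets in which the sites $u,v$ occur in different atoms.

Our program has a variable $y_e$ for each assembly, and a parameter $\eta>0$.

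$$
(\mathrm{LP}_\eta)\quad\left\{
\begin{array}{lll}
\text{Maximize}&\|y\|\\
\text{subject to}&y(a)\le z_a\ \text{ for all atoms }a&\text{(capacity)}\\
&y(u|v)\le\eta\ \text{ for all sites }u\ne v&\text{(spread)}\\
&\sum_e\sigma(e)y_e\le B&\text{(budget)}\\
&y\ge0,\quad z\in\mathcal L
\end{array}\right.
$$

Layouts are the matchings of a complete graph with a pendant edge at every vertex, so we can optimize over $\mathcal L$ in polynomial time. For fixed $k$, the ellipsoid method [11] therefore solves the program in polynomial time and expresses $z$ as a convex combination of polynomially many layouts.

For $\eta<1$ this program is *not* a relaxation of the packing problem. A block of three sites used with weight one violates the spread constraint.

### 2.4 Observations

**Proposition 1.**

(a) *$1\le M(A)\le|A|$.*

(b) *If $A\subset\mathbb Z$ is covered by $r$ intervals of $U$ consecutive integers, then $M(A)\le r^2M(U)$.*

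(c) *$M(U)=o(U)$, and a sum-free system of size $U^{1-o(1)}$ in $\{1,\dots,U\}$ can be built in time polynomial in $U$.*

*Proof.* (a) If $a_i=a_l$, then $a_i+b_l=a_l+b_l$, so $i=l$.

(b) At least a $1/r^2$ fraction of the pairs have $a_i$ in one fixed interval and $b_i$ in one fixed interval. Translate the two coordinates separately.

(c) Green's removal lemma [10] states that for every $\varepsilon>0$ there is a $\delta>0$ with the following property. If three subsets of a finite abelian group $\Gamma$ admit at most $\delta|\Gamma|^2$ solutions of $x+y+z=0$, then deleting at most $\varepsilon|\Gamma|$ elements from each destroys all solutions.

A system of size $t\le U$ gives three subsets of $\mathbb Z_{2U}$ with exactly $t$ solutions, no two of which agree in any coordinate. So $t\le6\varepsilon U$ for large $U$. For the lower bound, let $a_i=b_i$ run through Behrend's set [1], which has size $U^{1-o(1)}$ and no three-term progression. □

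The next observation is essentially in [14].

**Proposition 2.** *The largest number of groups in a partition of the sites is $N-\mathrm{OPT}$. From $t$ disjoint groups of total surplus at most $\Delta$, one can compute a plan with at most $N-t$ messages.*

*Proof.* The greedy algorithm of [12, Lemma 5] serves a group $G$ with at most $|G|-1$ messages. The sites outside the $t$ groups have non-negative total load, so they can be served in the same way. Conversely, the components of the message graph of a plan are groups, and a graph with $t$ components has at least $N-t$ edges. □

**Proposition 3.** *For some $m'$, keeping only the $m'$ largest destinations preserves $\mathrm{OPT}$ and gives an instance with $N'\le3\,\mathrm{OPT}$ and $N'/\Delta'\le3N/\Delta$.*

*Proof.* The messages of a used destination can be moved to any unused one that is at least as large. So some optimal plan uses exactly the first $m^*$ destinations, with $m^*\le\mathrm{OPT}$. Take $m'=\min(m,m^*+\mathrm{OPT})$. Then $N'\le 3\,\mathrm{OPT}$. The added destinations hold at least an $\mathrm{OPT}/N$ fraction of the capacity of the unused ones, so $\Delta'\ge\Delta\cdot\mathrm{OPT}/N$. □

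## 3 Theoretical Results

### 3.1 Hardness of Approximation

A *transversal* of three multisets takes one member from each. We include a proof of the next lemma because we also need it over finite fields.

**Lemma 4.** *There are a constant $\gamma>0$ and a polynomial-time map from Boolean formulas of length $\ell$ to integer multisets $X,Y,Z$ with the following properties. Each has $T$ members, the total of all members is zero, and their absolute values are at most $H$, where $T\le H\le\ell^{O(1)}$.*

- *If the formula is satisfiable, there are $T$ disjoint zero-sum transversals.*
- *Otherwise there are at most $(1-16\gamma)T$.*

*For each fixed prime $p\ge5$, the same gap holds with members in $\mathbb F_p^{d_0}$, where $d_0=O(\log\ell)$.*

*Proof.* Petrank [20] (see also [6]) reduces satisfiability to three-dimensional matching on three ground sets of size $q$, with each element in between $1$ and $\beta$ triples. Satisfiable formulas give a perfect matching. Unsatisfiable ones give no matching larger than $(1-\gamma_1)q$. Here $\beta$ and $\gamma_1>0$ are constants.

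We first construct the members as linear forms. Take an indeterminate for each ground element, one more $g$ for each triple, and two further ones $\kappa_1,\kappa_2$. For elements $x,y,z$ of the three ground sets, put

$$x'=x+\kappa_1,\qquad y'=y+\kappa_2,\qquad z'=z-\kappa_1-\kappa_2 .$$

Place in $X$ one copy of $x$ and $\deg(x)-1$ copies of $x'$, and do likewise for $Y$ and $Z$. Call these members *labels*. For each triple $(x,y,z)$ add the *hexagon*

$$
\begin{aligned}
u_0&=g,& u_1&=-g-x,& u_2&=g+x-z',\\
u_3&=-g-x-y+z',& u_4&=g+y'-z,& u_5&=-g-y',
\end{aligned}
$$

with $u_2,u_5\in X$, $u_1,u_4\in Y$ and $u_0,u_3\in Z$. Its six cyclically consecutive pairs are completed to zero-sum transversals by $x,z',y,x',z,y'$, in that order. The total of all members is zero, and $T\le3\beta q$.

There are no other zero-sum transversals. Three labels do not cancel. Otherwise, the indeterminates $g$ cancel only if we use exactly two hexagon members, from the same hexagon and with indices of opposite parity. Antipodal members lie in the same multiset, so the two are consecutive, and they determine the label.

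A perfect matching gives $T$ disjoint transversals: its hexagons use the unprimed labels, and the other hexagons use the primed ones.

Conversely, suppose there are $T-r$ disjoint zero-sum transversals. All but at most $r$ hexagons are then fully covered, each using either three unprimed or three primed labels. Those of the first kind form a matching. There are only $\deg(x)-1$ copies of $x'$, so this matching covers every $x$ whose hexagons are all fully covered. It therefore has size at least $q-r$, and we may take $\gamma=\gamma_1/(48\beta)$.

Finally, give the indeterminates values in $\{1,\dots,T^3+1\}$, one at a time. At most $T^3$ transversals have a non-zero form as their sum, and each forbids at most one value of its last indeterminate. So all of them can be kept non-zero, with $H=6(T^3+1)$. Their coefficients have absolute value at most $3$, so the same procedure works in $\mathbb F_p^{d_0}$ once $p^{d_0}>T^3$. □

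**Lemma 5.** *Given a formula and a sum-free system of size $t$ in $\{1,\dots,R\}$, one can build an MMLRP instance with $n=Tt$, with $R\le U\le65HR$, and with any prescribed integer slack $0\le\Delta\le\gamma n$. The time is polynomial in $\ell$ and $R$. If the formula is satisfiable, then $\mathrm{OPT}\le2n$. Otherwise $\mathrm{OPT}\ge(2+3\gamma)n$.*

*Proof.* Let $Q=28HR$. For each $i\le t$, turn the members $x\in X$, $y\in Y$ and $z\in Z$ into sites with loads

$$x+4Ha_i+Q,\qquad y+4Hb_i+2Q,\qquad z-4H(a_i+b_i)-3Q .$$

If $\Delta>0$, add one destination of capacity $\Delta\le HR$.

The displayed loads are within $9HR$ of $Q$, $2Q$ and $-3Q$. So a non-empty zero-sum set of at most three of them has one of each kind. Its sum is $(x+y+z)+4H(a_i+b_j-a_l-b_l)$, which vanishes exactly when $x+y+z=0$ and $i=j=l$.

A satisfiable formula thus gives $n$ groups of three, and $2n$ messages suffice. For an unsatisfiable one, consider any partition into groups. It has $n_3\le(1-16\gamma)n$ zero-sum triples among the displayed sites. Hence the number of zero-sum groups among those sites is at most

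$$n_3+(3n-3n_3)/4\le(1-4\gamma)n .$$

At most $\Delta$ groups have positive surplus, and one group contains the added destination if there is one. Proposition 2 gives $\mathrm{OPT}\ge(2+4\gamma)n-\Delta$. □

**Theorem 6. (Hardness)** *There is a constant $\gamma>0$ such that the following hold for every $c>0$.*

(a) *Approximating MMLRP within $1+\gamma$ is $\mathcal{NP}$-hard on instances with $U\le n^{1+c}$ and $UN/\Delta\le n^{1+c}$. It is also $\mathcal{NP}$-hard on instances with $U\le n^{1+c}$ and $\Delta=0$.*

(b) *If a polynomial-time algorithm always uses at most $(1+\gamma)\mathrm{OPT}+M(U)/2^{(\log U)^c}$ messages, then $\mathcal{NP}$ has circuits of quasi-polynomial size.*

*Proof.* (a) Apply Lemma 5 to the system of Proposition 1(c), with $R=\ell^C$ for a large constant $C=C(c)$. Then $n\ge R^{1-o(1)}$ and $U\le R^{1+c/3}$. Take $\Delta=0$, or take $\Delta=\lfloor\gamma n\rfloor$, for which $UN/\Delta=O(U)$.

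(b) Take $R=2^{\lceil(\log\ell)^{2/c}\rceil}$, and give the circuit a sum-free system of size $t=M(R)$ as advice. By Proposition 1(b), $M(U)\le(65H)^2t\le\ell^{O(1)}n$. On the other hand, $2^{(\log U)^c}\ge2^{(\log\ell)^2}$. For large $\ell$ the additive term is therefore below $\gamma n$, and the algorithm separates the two cases of Lemma 5 in time polynomial in $\ell$ and $R$. □

### 3.2 Upper Bound

Although $(\mathrm{LP}_\eta)$ is not a relaxation, we now show that it bounds $\nu$ from above, up to $\varepsilon N+O(M(A))$. For an ordered tuple $G$ of sites and a set $I$ of positions, let $G[I]$ be the set of sites in those positions.

**Lemma 7. (Exchange)** *Let $G_1,\dots,G_t$ be disjoint ordered $s$-tuples of sites with loads in $A$, where $t\ge10^sM(A)$. Then there are a partition $\pi$ of $\{1,\dots,s\}$ into parts of size at most two, distinct indices $i(I)$ for $I\in\pi$, and an index $l$, such that*

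$$\sum_{I\in\pi}w\big(G_{i(I)}[I]\big)=w(G_l).$$

*Proof.* We use induction on $s$. For $s\le2$ a single part will do.

Let $s\ge3$, and let $a_i,b_i$ be the first two loads of $G_i$. Among any $M(A)+1$ tuples there are $i,j,l$, not all equal, with $a_i+b_j=a_l+b_l$. In each of the four possible cases, a part of $G_l$ can be replaced by atoms of the same total load, taken from distinct other tuples:

| Case | Positions removed from $G_l$ | Replacement atoms |
|---|---|---|
| $i,j,l$ distinct | $\{1,2\}$ | $G_i[\{1\}]$ and $G_j[\{2\}]$ |
| $i=j\ne l$ | $\{1,2\}$ | $G_i[\{1,2\}]$ |
| $j=l\ne i$ | $\{1\}$ | $G_i[\{1\}]$ |
| $i=l\ne j$ | $\{2\}$ | $G_j[\{2\}]$ |

Call these two or three tuples a *team*, with *leader* $G_l$. Greedily choose at least $(t-M(A))/3$ disjoint teams. At least $(t-M(A))/9\ge10^{s-1}M(A)$ of them remove the same positions.

Apply the induction hypothesis to their leaders, restricted to the remaining positions. We get atoms from distinct leaders whose total load is that of the restriction of one leader $G_l$. Add the replacement atoms of the team of $G_l$. They come from tuples that are not leaders, so all indices remain distinct, and the total is now $w(G_l)$. □

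The second row of the table is the reason for allowing atoms of two sites.

**Theorem 8.** *For all $k$ and all $\delta,\eta\in(0,1/2)$ there is a $K_0$ such that $(\mathrm{LP}_\eta)$ has value at least $\nu-3\delta N-K_0M(A)$.*

*Proof.* By duality there are prices $p_a,q_{uv},\lambda\ge0$ such that every assembly $e$ satisfies

$$\sum_{a\in e}p_a+\sum_{\{u,v\}\text{ in different atoms of }e}q_{uv}+\lambda\sigma(e)\ge1,\tag{1}$$

and the value of the program equals

$$\max_{z\in\mathcal L}\sum_ap_az_a+\eta\sum_{\{u,v\}}q_{uv}+\lambda B.\tag{2}$$

The value is at most $N$, so $\sum q_{uv}\le N/\eta$.

Fix a packing of size $\nu$. Call a block $G$ of it *paid* if some partition of $G$ into atoms has $\sum p_a+\lambda\sigma(G)\ge1-2\delta$. These partitions together form a layout, and their charges total at most $B$. So (2) is at least $1-2\delta$ times the number of paid blocks. It is enough to show that the number $t$ of unpaid blocks is at most $\max\{\delta N,K_0M(A)\}$.

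Suppose $t>\delta N$. Join two unpaid blocks if $q_{uv}>\delta/k^2$ for some $u$ in one and $v$ in the other. This graph has at most $k^2N/(\eta\delta)$ edges, so its average degree is at most $2k^2/(\eta\delta^2)$. It therefore has an independent set of size at least $t/(1+2k^2/(\eta\delta^2))$.

Order the sites of each block in this set. Classify the blocks by their size and by the integers $\lfloor kp_{G[I]}/\delta\rfloor$, for all sets $I$ of one or two positions. Every atom inside an unpaid block has price below $1$, so there are at most $k(1+k/\delta)^{k^2}$ classes.

Suppose a class has at least $10^kM(A)$ members. Lemma 7 gives an assembly $e$, with atoms from distinct members, that has the same total load, and hence the same charge, as some member $G_l$. The prices of its atoms total at most $\delta$ more than those of the corresponding partition of $G_l$. By independence, its $q$-terms total at most $\delta$. Since $G_l$ is unpaid, the left side of (1) is below $1$, a contradiction.

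So we may take $K_0=10^kk(1+k/\delta)^{k^2}(1+2k^2/(\eta\delta^2))$. □

### 3.3 Rounding the Program

A weighting $y$ *fits* capacities $c$ if $y(a)\le c_a$ for every atom $a$. Any weighting can be *trimmed* to fit, by lowering weights at each offending atom in turn. This loses at most $\sum_a\max(0,y(a)-c_a)$.

#### 3.3.1 Random Changes of Capacity

A weighting with small codegrees can follow a weakly dependent random change of capacities at little cost.

**Lemma 9.** *Let $y$ weight sets of at most $k$ atoms, chosen from at most $r$ atoms. Suppose it fits capacities $c_a\le1$ and has codegrees at most $\tau^2$, where $0<\tau\le1$. Let $\rho\ge0$ be a symmetric matrix with row sums at most $L$, where $L\ge1$. Let $\xi_a\in[0,2]$ be random variables such that*

$$\big|\mathbb E[\xi_{a_1}\cdots\xi_{a_s}]-1\big|\le4^k\sum_{i<j}\rho(a_i,a_j)\tag{3}$$

*for all lists of $s\le2k$ atoms, with repetitions allowed. Put $C=7k4^kL$.*

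*Then there is an explicit polynomial $\Phi(\xi)$ of degree at most $2k$ with $\mathbb E\Phi\ge\|y\|-C\tau r$ and the following property. For each outcome, one can compute a weighting $y'$ supported within the support of $y$ that fits the capacities $\xi_ac_a$, has codegrees at most $(2^k\tau)^2$, and satisfies $\|y'\|\ge\Phi$.*

*Proof.* Define

$$\hat y_e=y_e\prod_{a\in e}\xi_a,\qquad Z_a=\sum_{e\ni a}y_e\prod_{b\in e\setminus\{a\}}\xi_b,\qquad \Phi=\|\hat y\|-\sum_a\Big(\tau+\frac{(Z_a-y(a))^2}{\tau}\Big).$$

Obtain $y'$ by trimming $\hat y$. Since $\hat y(a)=\xi_aZ_a$, the excess at $a$ is at most $2|Z_a-y(a)|$. The inequality $2|x|\le\tau+x^2/\tau$ now gives $\|y'\|\ge\Phi$. The codegree bound follows from $y'\le2^ky$.

Let $\rho_e=\sum_{\{a,b\}\subseteq e}\rho(a,b)$, summed over distinct atoms, and let $R_a=\sum_{e\ni a}y_e\rho_e$. The codegree hypothesis gives $\sum_ey_e\rho_e\le\tau^2Lr$, and hence $\sum_aR_a\le k\tau^2Lr$. By (3),

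$$\mathbb E\|\hat y\|\ge\|y\|-4^k\tau^2Lr,\qquad \mathbb EZ_a\ge y(a)-4^kR_a,$$

$$\mathbb EZ_a^2\le y(a)^2+4^k\Big(2R_a+\sum_{b,b'\ne a}y(a,b)\,y(a,b')\,\rho(b,b')\Big).$$

The last sum is at most $k\tau^2L$, because $\sum_by(a,b)\le k$. Therefore $\mathbb E(Z_a-y(a))^2\le4^k(4R_a+k\tau^2L)$. These quantities total at most $5k4^k\tau^2Lr$, and the bound on $\mathbb E\Phi$ follows. □

#### 3.3.2 Choosing Atoms and Blocks

**Theorem 10. (Rounding)** *For all $k$ and all $\theta,\delta\in(0,1]$, there are a rational $\eta^*(k,\theta,\delta)>0$ and a deterministic polynomial-time algorithm for the following task.*

*The input is a point $z\in\mathcal L$ on $N$ sites in which every two-site atom has $z_a=0$ or $z_a\ge\theta$, together with a weighting $y$ of non-empty sets of at most $k$ disjoint atoms. The weighting fits $z$ and has codegrees at most $\eta^*$. The output is a collection of at least $\|y\|-\delta N$ sets from the support of $y$, no two of which share a site.*

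*Proof.* At most $r=2N/\theta$ atoms have $z_a>0$, and $\|y\|\le N$. Choose, in order:

- a power of two $D\ge(8/(\theta\delta))^2$;
- an integer $L\ge\max(k,16D/\delta)$;
- a rational $0<\alpha\le\delta/(8k)$ and an integer $J$ with $(1-\alpha)^J\le\delta/8$.

We will apply Lemma 9 fewer than $D+J$ times, multiplying $\tau$ by $2^k$ each time. Let $\eta^*=\tau_0^2$, where the rational constant $\tau_0>0$ is small enough that $\tau$ stays below $1$ and the errors $C\tau r$ total at most $\delta N/4$.

*Step 1: passing to a few layouts.* Write $z$ as a convex combination of layouts and draw $D$ of them independently. Let $c$ be their average. Then $\mathbb E\sum_a|c_a-z_a|\le r/\sqrt D\le\delta N/4$. We find an outcome this good by trying all $D$-tuples, and trim $y$ to fit $c$.

*Step 2: merging the layouts.* Give each layout mass $1/D$. Throughout this step, $c_a$ is the total mass of the layouts containing $a$. We repeatedly replace two layouts $F,F'$ of equal mass $\omega$ by one of mass $2\omega$, as follows.

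The intersection graph of the atoms in $F\mathbin\triangle F'$ has at most $2N$ vertices and maximum degree at most two. Delete at most $4N/L$ of these atoms from $F$ and $F'$ so that every component has at most $L$ atoms, and trim $y$. The new layout consists of $F\cap F'$ together with, for each component, either its $F$-atoms or its $F'$-atoms. Each choice is made by an independent fair coin.

An atom in a component has $c_a\ge\omega$, and its capacity changes by $\pm\omega$. So each capacity is multiplied by some $\xi_a\in[0,2]$ of mean one, where $\xi_a=1$ outside the components. Set $\rho(a,b)=1$ if $a=b$ or if $a,b$ lie in one component, and $\rho(a,b)=0$ otherwise. If the right side of (3) is zero, the factors are independent. Otherwise it is at least $4^k$. So (3) holds.

Each monomial of $\Phi$ depends on at most $2k$ coins. By the method of conditional expectations we can fix the coins so that $\Phi\ge\mathbb E\Phi$, and we continue with $y'$.

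After $D-1$ merges a single layout remains, and $y$ uses only its atoms, each with capacity one. The deletions have cost at most $4DN/L\le\delta N/4$.

*Step 3: choosing the sets.* We run $J$ rounds. In a round, mark each set $e$ independently with probability $\alpha y_e$. Output the marked sets that share no atom with another marked set. Their number $S$ satisfies $\mathbb ES\ge\alpha(1-k\alpha)\|y\|$.

Put $\xi_a=0$ if $a$ lies in a marked set. Otherwise put $\xi_a=\prod_{e\ni a}(1-\alpha y_e)^{-1}$, which is at most $1/(1-\alpha)$. Take $\rho(a,a)=1$ and $\rho(a,b)=y(a,b)$, so the row sums are at most $k$.

Condition (3) is immediate for a list with a repetition. For a set $I$ of at most $2k$ distinct atoms,

$$E:=\mathbb E\prod_{a\in I}\xi_a=\prod_{e:\,e\cap I\ne\emptyset}(1-\alpha y_e)^{1-|e\cap I|}.$$

Here $1\le E\le4^k$ and $1/E\ge1-\sum_{\{a,b\}\subseteq I}y(a,b)$. Writing $E-1=E(1-1/E)$ gives (3).

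The next round uses the weighting $(1-\alpha)y'$. It fits unit capacities and avoids every atom of a marked set, so all the output sets are disjoint.

To choose the marks, let $\beta_j=(1-k\alpha)(1-(1-\alpha)^j)$, so that $\beta_j=\alpha(1-k\alpha)+(1-\alpha)\beta_{j-1}$. When $j$ rounds remain, fix the marks so that

$$S+\beta_{j-1}(1-\alpha)\Phi\ge\beta_j\|y\|-C\tau r .$$

This inequality holds in expectation. Its left side is a linear combination of polynomially many indicators, each prescribing the marks of certain sets. Its conditional expectations can therefore be computed in polynomial time.

Since $\beta_0=0$, the inequalities telescope. Apart from the errors of Lemma 9, we output at least a fraction $\beta_J\ge1-\delta/4$ of the weight that entered Step 3. The three steps and the errors of Lemma 9 each lose at most $\delta N/4$. □

## 4 The Approximation Algorithm

We first combine Theorems 8 and 10.

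**Theorem 11. (Packing)** *For all $k$ and $\varepsilon>0$, there are a constant $K_1$ and a deterministic polynomial-time algorithm that finds a packing of size at least $\nu-\varepsilon N-K_1M(A)$.*

*Proof.* Choose $\delta\le\min(1,\varepsilon)/8$ with $1/\delta$ an integer. Define

$$\theta_0=1,\qquad\theta_{j+1}=\tfrac12\min\{\theta_j,\ \eta^*(k+1,\theta_j,\delta)\},\qquad\eta=\theta_{1/\delta}.$$

Solve $(\mathrm{LP}_\eta)$. By Theorem 8, $\|y\|\ge\nu-3\delta N-K_0M(A)$.

*Removing light atoms.* The values $z_a$ of the two-site atoms total at most $N$. So for some $j<1/\delta$, those in the range $(\theta_{j+1},\theta_j]$ total at most $\delta N$. Discard the assemblies that use these atoms, losing at most $\delta N$.

Now split each two-site atom with $z_a\le\theta_j$ into two one-site atoms, both in the assemblies and in the layouts that make up $z$. The new $y$ fits the new $z\in\mathcal L$. Each $y(u|v)$ has grown by at most $\theta_{j+1}$. Hence all codegrees are at most $\eta+\theta_{j+1}\le\eta^*(k+1,\theta_j,\delta)$.

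*Enforcing the budget.* If $B=0$, every assembly in use has charge zero and we skip this step. Otherwise discard the assemblies of charge above $B/(\delta N)$, whose weight is at most $\delta N$. Round the other charges up to multiples of $\delta B/N$, and multiply $y$ by $1-\delta$. This loses at most a further $\delta N$. Since $\|y\|\le N$, the rounded charges satisfy the budget constraint.

Classify the assemblies by rounded charge, giving at most $\delta^{-2}+1$ classes. Discard a class if its weight $Y$ is below $1/\eta$. Otherwise create $\lfloor Y\rfloor$ new sites, called *tokens*, each forming an atom with $z$-value one. Replace each assembly $e$ of the class by $\lfloor Y\rfloor$ copies of weight $y_e/Y$, each with a different token added.

This loses at most $1/\eta$ per class. The new weighting fits, and codegrees involving a token are at most $1/Y\le\eta$. There are at most $N$ tokens.

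*Rounding.* Apply Theorem 10, losing at most $2\delta N$, and remove the tokens. A class of weight $Y$ contributes at most $\lfloor Y\rfloor$ blocks, so the budget is respected. The total loss is at most $8\delta N+K_0M(A)+(\delta^{-2}+1)/\eta$. Since $M(A)\ge1$, the last term can be absorbed into $K_1$. □

Algorithm 1 calls the algorithm of Theorem 11 twice, once on the true loads and once on coarsened loads. The coarsening is the linear grouping of Fernandez de la Vega and Lueker [8]. We write $\mathrm{PACK}(w,B)$ for a call with loads $w$, budget $B$, block size $k$ and accuracy $1/k$. The charge is $\sigma(x)=x$ for $x\ge0$ and $\sigma(x)=\infty$ for $x<0$.

**Algorithm 1** Redistribution by Packing

```
 1: k ← max(3, ⌈15/ε⌉)
 2: for each m' such that the m' largest destinations can hold the supply do
 3:    keep only these destinations, and recompute N and Δ
 4:    V ← the sites with load at least −kU
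 5:    turn PACK(w, Δ) on V into a plan            // Proposition 2
 6:    g ← ⌊ min( Δ/(k(k+1)U), N/k ) ⌋
 7:    if g ≥ 1 then
 8:       sort V by increasing load and cut it into runs of g sites
             (the last run may be shorter)
 9:       w̃(v) ← the smallest load in the run of v
10:       turn PACK(w̃, (1−1/k)Δ) on V into a plan
11:    end if
12: end for
13: return the best plan found
```

**Theorem 12. (Main)** *For every $\varepsilon>0$ there is a constant $K$ such that Algorithm 1 runs in deterministic polynomial time and, on every instance, returns a plan with at most*

$$(1+\varepsilon)\,\mathrm{OPT}+K\min\{M(U),\,UN/\Delta\}$$

*messages.*

*Proof.* By Proposition 3 and the choice of $k$, it suffices to show that each iteration finds a plan for its own instance with at most

$$\mathrm{OPT}+5N/k+O_k\big(\min\{M(U),UN/\Delta\}\big)\tag{4}$$

messages.

Take a partition into $N-\mathrm{OPT}$ groups. At most $N/k$ of them have more than $k$ sites. Call the others *small*. The small groups lie in $V$ and have total surplus at most $\Delta$.

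*Line 5.* The small groups form a packing. By Proposition 1(b), the set $A$ of loads in $V$ has $M(A)\le(k+1)^2M(U)$. Theorem 11 and Proposition 2 give a plan with at most $\mathrm{OPT}+2N/k+K_1(k+1)^2M(U)$ messages.

*Line 10.* Assume $\Delta>0$, and let $g^*$ be the minimum in line 6 before rounding. Since $UN/\Delta\ge1$,

$$N/g^*\le k(k+1)\,UN/\Delta.\tag{5}$$

If $g=0$, then $N=O_k(UN/\Delta)$ by (5), and the plan of line 5 already satisfies (4). So let $g\ge1$, and let $v_1,v_2,\dots$ be the sorted sites of $V$. Their loads span a range of at most $(k+1)U$. By telescoping, each of the sums

$$\sum_i\big(w(v_i)-\tilde w(v_i)\big),\qquad\sum_{i\le|V|-g}\big(w(v_{i+g})-w(v_i)\big)\tag{6}$$

is at most $g(k+1)U\le\Delta/k$.

Since $\tilde w\le w$, the blocks returned in line 10 are groups. By the first bound in (6), their true surplus is at most $\Delta$. So line 10 does produce a plan.

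It remains to exhibit a large packing for $\tilde w$. Discard the at most $g\le N/k$ small groups that contain one of the last $g$ sites. In the others, replace each $v_i$ by $v_{i+g}$. We have $w(v_i)\le\tilde w(v_{i+g})\le w(v_{i+g})$. The resulting sets are therefore disjoint blocks for $\tilde w$, and by the second bound in (6) their total charge is at most $(1+1/k)\Delta$.

Keep the cheapest $1-2/k$ fraction of them, rounded down. This loses at most $2N/k+1$ blocks and brings the charge to at most $(1-1/k)\Delta$. Thus $\nu\ge N-\mathrm{OPT}-4N/k-1$.

There are at most $\lceil N/g\rceil$ distinct coarsened loads, which is $O_k(UN/\Delta)$ by (5). Proposition 1(a), Theorem 11 and Proposition 2 give a plan with at most $\mathrm{OPT}+5N/k+O_k(UN/\Delta)$ messages. The better of the two plans satisfies (4). □

**Corollary 13.** *Fix a constant $C$ and a function $f(n)=o(n)$. The MMLRP has a PTAS on the instances with $U\le Cn$ or $UN/\Delta\le f(n)$.*

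*Proof.* By Proposition 1(c), the additive term in Theorem 12 is $o(n)$. Since $n\le\mathrm{OPT}$, it is at most $\varepsilon\,\mathrm{OPT}$ once $\mathrm{OPT}$ exceeds a constant $t_0$. If $\mathrm{OPT}\le t_0$, there are at most $t_0$ sources and only the $t_0$ largest destinations matter. An optimal plan can then be found by trying all partitions of these sites. □

## 5 Example Applications

### 5.1 Balancing a Parallel Machine

Suppose that $W$ work units lie on $P$ processors and that the target is an integer $\mu\ge W/P$. Then

$$U\le\mu,\qquad\Delta=P\mu-W,\qquad\frac{UN}{\Delta}\le\frac{\mu}{\mu-W/P}.$$

With the target $\mu=\lceil W/P\rceil$ of [12], Corollary 13 applies whenever $W=O(nP)$. If instead $\mu\ge(1+\tau)W/P$, then $UN/\Delta\le1+1/\tau$, and it applies whenever $\tau n\to\infty$. In particular, every fixed tolerance $\tau>0$ gives a PTAS with no condition on the loads.

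The instances of Theorem 6(a) also arise in this way. Take $\mu=U$ and give the processors $\mu+s_i$ and $\mu-d_j$ work units. Since $\Delta<N=P$, we have $\mu=\lceil W/P\rceil$. About a third of the processors are overloaded, and $W\le P^{2+c}$. In the instances with slack, $\mu\ge(1+n^{-1-c})W/P$. This proves the two statements made in [Section 1].

### 5.2 Loads in a Finite Vector Space

Over the integers $M(U)=U^{1-o(1)}$, so the threshold lies where the number of sites is close to the number of possible loads. In other groups the two can be far apart, and the threshold then follows $M$. For a prime $p$, let

$$\Lambda_p=\min_{x>0}\,(1+x+\dots+x^{p-1})\,x^{-(p-1)/3}<p .$$

It is known that $M(\mathbb F_p^d)\le3\Lambda_p^d$ (see [2], which builds on [7]) and that $M(\mathbb F_p^d)=\Lambda_p^{d-o(d)}$ [17, 19].

**Theorem 14.** *Fix a prime $p\ge5$ and $0<c<\Lambda_p-1$. Given a list of $N$ vectors in $\mathbb F_p^d$, we seek the largest number of disjoint non-empty zero-sum sublists.*

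(a) *On lists with $N\ge(\Lambda_p+c)^d$, additive error $\varepsilon N$ is achievable in polynomial time for every fixed $\varepsilon>0$.*

(b) *On lists with $N\ge(\Lambda_p-c)^d$, additive error $\gamma N$ is $\mathcal{NP}$-hard.*

*Proof.* (a) At most $N/k$ of the sublists have more than $k$ members. Apply Theorem 11 with $B=0$, $\sigma(0)=0$ and $\sigma=\infty$ elsewhere. Here $M(A)\le3\Lambda_p^d=o(N)$, and lists of bounded length are solved exactly.

(b) Fix $d_1$ and a sum-free system of size at least $(\Lambda_p-c/2)^{d_1}$ in $\mathbb F_p^{d_1}$. Its $j$-th Cartesian power is again sum-free. For each pair $(a_i,b_i)$ of this power, turn the members given by Lemma 4 into the vectors

$$(x,a_i,1,0),\qquad(y,b_i,0,1),\qquad(z,-a_i-b_i,-1,-1).$$

The dimension is $d=d_0+jd_1+2$. Take $j=\lceil C\log\ell\rceil$ for a large constant $C$. Then $N$ is polynomial in $\ell$, and $N\ge(\Lambda_p-c)^d$.

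The last two coordinates force every non-empty zero-sum sublist of size at most three to be a transversal. The count in Lemma 5 then shows that the optimum is $N/3$ for a satisfiable formula and at most $(1-4\gamma)N/3$ otherwise. □

For $p=5$, the threshold is at $N\approx4.46^d$, exponentially below the number $5^d$ of possible loads.

## 6 Conclusions

### 6.1 Our contribution

The question of Haglin and Ford has a positive answer when the capacities are at most linear in the number of overloaded processors, or when the slack satisfies $UN/\Delta=o(n)$. Neither exponent can be raised unless $\mathcal P=\mathcal{NP}$.

More precisely, polynomial time suffices for ratio $1+\varepsilon$ with an additive error proportional to $M(U)$. This error is best possible up to a factor $2^{(\log U)^c}$ for every $c>0$, unless $\mathcal{NP}$ has quasi-polynomial circuits. The conclusion holds whatever the true order of $M(U)$ may be.

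### 6.2 Open Questions

Our constants and running times grow very quickly with $1/\varepsilon$, and we do not propose Algorithm 1 as a practical replacement for the heuristics of [12]. Is there a scheme for $U=O(n)$ that runs in nearly linear time for each fixed $\varepsilon$?

We have not settled the boundary case $UN/\Delta=\Theta(n)$ with large loads. For example, does a single idle spare processor suffice for a PTAS when a constant fraction of the processors are overloaded? The best ratio for unrestricted instances also remains unknown.
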